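\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem{conclusion}{Conclusion}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{Aspiration and imitation on regular graphs: a short derivation of the fixation probabilities under weak selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In a model introduced by Kroumi, players who fall short of an aspired payoff become more likely to imitate a successful neighbor. His conditions for weak selection to favor cooperation were derived separately for circles, for well-mixed populations and, through pair and diffusion approximations, for large graphs of degree $k\geq3$. We give one short argument that yields both fixation probabilities, to first order in the selection intensity, on every finite connected regular graph. Their difference is computed from a single quadratic function of the population state. This proves, with no approximation of the graph, Kroumi's condition for cooperation to fix more often than defection, his rule for the additive Prisoner's Dilemma, and the monotone effect of aspiration. For non-additive games, the comparison with neutrality involves one more number, a mean meeting time of three random walks. We compute it for circles and well-mixed populations. For $k\geq3$, evaluating it by the pair approximation returns Kroumi's remaining conditions. An example of degree $4$ shows that, without such an assumption, the comparison with neutrality can go the other way.

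\medskip
\noindent\textbf{Keywords and phrases}: Fixation probability; Weak selection; Regular graph; Voter model; Aspiration; Imitation

\noindent\textbf{Mathematics Subject Classification (2010)}: Primary 92D25; Secondary 60J27, 91A22

\section{Introduction}
In evolutionary game theory, strategies spread according to the payoffs that they earn. When the population is finite and there is no mutation, one strategy eventually takes over, and the success of a strategy is measured by its fixation probability. This probability can be compared with its neutral value, or with the fixation probability of the rival strategy (Nowak \textit{et al.} \cite{NSTF}).

On a graph, the outcome depends on how players revise their strategies. They may imitate successful neighbors (Ohtsuki \textit{et al.} \cite{OHLN}), or compare their own payoffs with an aspired level (Du \textit{et al.} \cite{DWAW}). Kroumi \cite{K} combined the two rules: aspiration determines whether a player imitates, and fitness determines whom. He found that, on a large regular graph of degree $k$, weak selection makes cooperation more likely to fix than defection if
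\begin{equation}\label{main}
\Lambda_k:=\frac{3k+2}{2k}(R-P)+\frac{3k-2}{2k}(S-T)+\Delta\alpha>0.
\end{equation}
Here $R,S,T,P$ are the payoffs, and $\Delta\alpha$ is the mean aspiration of defectors minus that of cooperators. He also gave conditions for each fixation probability to exceed its neutral value. For $k\geq3$, his derivation uses the pair approximation (Matsuda \textit{et al.} \cite{MOSS}), a separation of time scales and a diffusion approximation. Circles and well-mixed populations require two further calculations.

Rigorous methods exist for related update rules. The first-order effect of selection is an accumulated drift along the neutral process (Rousset \cite{R}, Lessard and Ladret \cite{LL}, Chen \cite{C13}, McAvoy and Allen \cite{MA}), and it is usually evaluated with coalescing random walks (Chen \cite{C13}, Allen \textit{et al.} \cite{A}; see Wang \textit{et al.} \cite{WLS} for a recent review). The work closest to ours is that of Chen, McAvoy and Nowak \cite{CMN} on death-birth and birth-death updating. They compute three neutral integrals on regular graphs, from a martingale identity for the frequency of cooperators and from duality with random walks. They compare the two strategies in a general game by interchanging them in the initial state, following Tarnita \textit{et al.} \cite{TOAFN}. Non-additive games are known to bring in three ancestral lines (Lessard and Ladret \cite{LL}, Cox \textit{et al.} \cite{CDP}, Durrett \cite{D}). Chen \cite{C18} justified the diffusion approximation of \cite{OHLN} on large random regular graphs for the additive Prisoner's Dilemma, but did not identify its drift for general payoffs.

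We use the first-order expansion and the interchange of strategies from this literature, and we prove what we need of both. The simplification is in the next step. The part of the drift that is invariant under the interchange is itself the neutral drift of one explicit quadratic function. Its accumulated value is therefore read off from the initial and final states. The same value could be assembled from the integrals in \cite[Lemma 2]{CMN}, but our route needs no random walks and no recurrence for coalescence times. It proves (\ref{main}), with its finite-size correction, on every connected regular graph, and it settles additive games completely at first order.

The rest of the drift contributes a single constant $\tau$, which depends only on the graph. We find $\tau$ exactly for circles and well-mixed populations. For non-additive games with $k\geq3$, we obtain the comparisons with neutrality of \cite{K} under the pair approximation, as that paper does. We apply the approximation to $\tau$ alone, and we show that the resulting conditions are not valid on all large regular graphs.

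Section 2 recalls the model. Section 3 states the expansion and applies the two tests, with conclusions numbered as in the arXiv version of \cite{K}. Section 4 treats the additive Prisoner's Dilemma, and Section 5 is a discussion. The expansion is proved in A.1--A.3 of appendix A, and the remaining appendix material evaluates $\tau$.

\section{Model}
The $N\geq2$ individuals sit on the nodes of a connected simple graph in which every node has degree $k$. The circle has $k=2$, and the well-mixed population has $k=N-1$. Each individual is a cooperator ($C$) or a defector ($D$). Its payoff $\Pi_i$ is the average, over its neighbors, of the entries of
\[
\bordermatrix{& C & D \cr C& R & S \cr D & T & P \cr}.
\]
Put $\gamma=R-S-T+P$. The game is \emph{additive} if $\gamma=0$.

At each step, a uniformly chosen individual $i$ draws an aspired level $\alpha$ from a bounded distribution that depends only on its strategy. The two means are $\tilde\alpha_C$ and $\tilde\alpha_D$, and $\Delta\alpha=\tilde\alpha_D-\tilde\alpha_C$. With probability $1/(1+e^{\delta(\Pi_i-\alpha)})$, the individual copies a neighbor $j$, selected in proportion to the fitness $1+\delta\Pi_j$. Otherwise nothing changes.

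A statement holds \emph{under weak selection} if it holds for all sufficiently small $\delta>0$, the graph and the other parameters being fixed. The constants in $\OO(\delta^2)$ may depend on the graph and on these parameters.

\section{Fixation probabilities}
Let $\rho_C(\delta)$ be the probability that one cooperator, placed uniformly at random among $N-1$ defectors, takes over the population. Define $\rho_D(\delta)$ in the same way with the roles reversed.

Consider three independent walkers, each jumping at rate $1$ to a uniformly chosen neighbor. Let $\mu(i,j,l)$ be the expected time until two of them share a node, when they start at $i,j,l$. It is $0$ if two starting nodes coincide. Now choose
\begin{equation}\label{sample}
i\text{ uniformly},\qquad j\text{ and }l\text{ as neighbors of }i,\qquad m\text{ as a neighbor of }l,
\end{equation}
all choices being uniform and made independently. Set
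\begin{align*}
\tau&=\E\big[\mu(i,j,l)+2\mu(i,j,m)\big],\\
\Lambda&=(N-1)\Delta\alpha+\Big(\frac{3k+2}{2k}N-5\Big)(R-P)+\frac{3k-2}{2k}N(S-T).
\end{align*}
With $\Lambda_k$ as in (\ref{main}), we have $\Lambda=N\Lambda_k-\Delta\alpha-5(R-P)$.

\begin{theorem}
On every finite connected regular graph, and for all payoffs,
\begin{equation}\label{rho}
\rho_C(\delta)=\frac1N+\frac{\delta}{4N}(\Lambda-\gamma\tau)+\OO(\delta^2),\qquad
\rho_D(\delta)=\frac1N-\frac{\delta}{4N}(\Lambda+\gamma\tau)+\OO(\delta^2).
\end{equation}
\end{theorem}

The proof is in appendix A.

\subsection{First test: $\rho_C(\delta)>\rho_C(0)$}
By (\ref{rho}), this test is decided by the sign of $\Lambda-\gamma\tau$, whenever that number is nonzero. If $\gamma=0$, nothing remains to be computed. Otherwise we need $\tau$. Write
\[
\tau_k=\frac{(3k+2)(k-2)}{6k^2}.
\]

\subsubsection{Case 1: $k\geq3$}
The pair approximation assigns to $\tau$ the value $\tau_k(N-1)(N-2)/N$ (see A.4), so that $\tau/N\to\tau_k$. This is an assumption about the graph. It fails on the graphs of degree $4$ in appendix B, for which $\tau\leq36$.

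\subsubsection{Case 2: $k=2$}
On the circle, $\tau=(2N-5)/N$ (appendix B). Hence $\tau/N\to0=\tau_2$, and
\begin{equation}\label{circle}
\begin{split}
\rho_C(\delta)=\frac1N+\frac{\delta}{4N^2}\Big[&(2N^2-7N+5)R+(N^2+2N-5)S-(N^2-2N+5)T\\
&-(2N^2-3N-5)P+N(N-1)\Delta\alpha\Big]+\OO(\delta^2).
\end{split}
\end{equation}

\subsubsection{Case 3: well-mixed populations}
Here $\tau=(N-2)(3N-5)/(6(N-1))$ (appendix C). Hence $\tau/N\to1/2=\lim_{k\to\infty}\tau_k$, and
\begin{equation}\label{mixed}
\begin{split}
\rho_C(\delta)=\frac1N+\frac{\delta(N-1)}{4N}\Big[\frac{3N-5}{3(N-1)^2}\Big(&(N-2)R+(2N-1)S\\
&-(N+1)T-(2N-4)P\Big)+\Delta\alpha\Big]+\OO(\delta^2).
\end{split}
\end{equation}

Writing out $\Lambda_k-\gamma\tau_k$ and $\Lambda_k+\gamma\tau_k$ gives the first two conclusions.

\begin{conclusion}
Take a sequence of connected graphs of fixed degree $k\geq2$ with $N\to\infty$. Assume that $\gamma=0$ or that $\tau/N\to\tau_k$. The latter is true for $k=2$, and is what the pair approximation gives for $k\geq3$. Then, for all large $N$, we have $\rho_C>1/N$ under weak selection if
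\begin{equation}\label{C1}
\frac{3k^2+5k+2}{3k^2}R+\frac{6k^2-5k-2}{3k^2}S-\frac{3k^2-k+2}{3k^2}T-\frac{6k^2+k-2}{3k^2}P+\Delta\alpha>0,
\end{equation}
and $\rho_C<1/N$ if the left side is negative. In large well-mixed populations, the same holds for every game, with the left side replaced by its limit as $k\to\infty$.
\end{conclusion}

\begin{conclusion}
Under the same assumptions, for all large $N$, we have $\rho_D>1/N$ under weak selection if
\[
\frac{6k^2+k-2}{3k^2}R+\frac{3k^2-k+2}{3k^2}S-\frac{6k^2-5k-2}{3k^2}T-\frac{3k^2+5k+2}{3k^2}P+\Delta\alpha<0,
\]
and $\rho_D<1/N$ if the left side is positive. The limit $k\to\infty$ again covers every game in large well-mixed populations.
\end{conclusion}

The assumption cannot be dropped. Take $k=4$, $R=P=0$, $S=T=1$ and $\Delta\alpha=-1/2$. The left side of (\ref{C1}) equals $1/12$. On the graphs of degree $4$ in appendix B, however, $\Lambda-\gamma\tau=-(N-1)/2+2\tau$ is negative for every even $N\geq146$, so $\rho_C<1/N$ under weak selection. Since the game is unchanged by swapping $C$ and $D$, the choice $\Delta\alpha=1/2$ does the same for Conclusion 2.

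Aspiration enters (\ref{rho}) only through the term $(N-1)\Delta\alpha$ of $\Lambda$. This gives the third conclusion.

\begin{conclusion}
On every connected regular graph and for every game, raising $\tilde\alpha_D$ or lowering $\tilde\alpha_C$ increases $\rho_C$ and decreases $\rho_D$ under weak selection.
\end{conclusion}

\subsection{Second test: $\rho_C(\delta)>\rho_D(\delta)$}
The constant $\tau$ cancels in the ratio of the two expansions:
\begin{equation}\label{ratio}
\frac{\rho_C(\delta)}{\rho_D(\delta)}=1+\frac\delta2\Lambda+\OO(\delta^2).
\end{equation}
No distinction between cases is needed.

\begin{conclusion}
On every connected regular graph and for every game, weak selection gives $\rho_C>\rho_D$ if $\Lambda>0$, and $\rho_C<\rho_D$ if $\Lambda<0$. In particular, if (\ref{main}) holds, then $\rho_C>\rho_D$ under weak selection on every connected graph of degree $k$ with $N>(\Delta\alpha+5(R-P))/\Lambda_k$. In large well-mixed populations, the condition becomes $\frac32(R+S-T-P)+\Delta\alpha>0$.
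\end{conclusion}

When $\Delta\alpha=0$, condition (\ref{main}) reads $\sigma R+S>T+\sigma P$, with the structure coefficient $\sigma=(3k+2)/(3k-2)$ found in \cite{K}.

\section{Example: the simplified additive Prisoner's Dilemma}
Let $R=b-c$, $S=-c$, $T=b$ and $P=0$, where $b>c>0$. Then $\gamma=0$ and
\[
\Lambda=(N-1)\Delta\alpha+\Big(\frac{2N}{k}-5\Big)b-(3N-5)c.
\]

\begin{conclusion}
For this game, on every connected regular graph, weak selection gives $\rho_C>1/N>\rho_D$ if $\Lambda>0$, and the opposite inequalities if $\Lambda<0$. For fixed $k$ and large $N$, the first alternative holds if
\[
\Delta\alpha+\frac2k\,b>3c,
\]
and the second if this inequality is reversed. For fixed $N$, the number $\Lambda$ decreases with $k$.
\end{conclusion}

The large-population condition is $b/c>3k/2$ when $\Delta\alpha=0$. When $\Delta\alpha=c$, it is the rule $b/c>k$ of Ohtsuki \textit{et al.} \cite{OHLN}.

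\section{Discussion}
The two tests depend on the graph in different ways. The comparison of $\rho_C$ with $\rho_D$ involves only pairs of individuals, and at first order it sees only $N$ and $k$. The comparison with neutrality also involves triples, through the product $\gamma\tau$. As $\tau\geq0$, this term lowers both fixation probabilities when $\gamma>0$ and raises both when $\gamma<0$.

Conclusions 3--5 therefore need no approximation, and neither do Conclusions 1 and 2 for additive games, circles and well-mixed populations. In the remaining case, (\ref{rho}) is still exact at first order, and the pair approximation amounts to a prediction for $\tau$. We do not claim that this prediction is exact on any particular family of fixed degree $k\geq3$.

Our finite-size formulas correct a few constants in the arXiv version of \cite{K}. For the circle, the constant terms multiplying $R$ and $S$ in (\ref{circle}) are printed there as $7$ and $-3$, and the ratio (\ref{ratio}) has $N\Delta\alpha$ in place of $(N-1)\Delta\alpha$. The factor $1/N$ in the first-order term of (\ref{mixed}) is missing there. As a check, (\ref{circle}) and (\ref{mixed}) agree for $N=3$, when the two graphs coincide. None of these corrections affects the large-population conditions.

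\section*{Appendix A: General case}
Write a state as $x\in\{0,1\}^N$, with $x_i=1$ for a cooperator. Let $n=\sum_ix_i$ and $\bar x=\one-x$, where $\one$ is the all-ones vector. Let $W=(w_{ij})$ be the adjacency matrix divided by $k$, and let $L=I-W$. These matrices are symmetric, and $L\one=0$. The diagonal entries of $W$ are $0$, and those of $W^2$ are $1/k$.

We select each individual at the times of a Poisson process of rate $2$, which does not alter the fixation probabilities. The \emph{drift} of a function of the state is its expected rate of change. We use Dynkin's formula for finite absorbing chains: the expected total change of a function equals the expected time integral of its drift.

\subsection*{A.1\quad Rate of change under weak selection}
The mean aspiration of $i$ is $\tilde\alpha_D-\Delta\alpha\,x_i$, and $2/(1+e^z)=1-z/2+\OO(z^2)$. So $i$ copies $j$ at rate
\[
w_{ij}\Big[1+\frac\delta2\big(\tilde\alpha_D-\Delta\alpha\,x_i-\Pi_i\big)+\delta\big(\Pi_j-(W\Pi)_i\big)\Big]+\OO(\delta^2).
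\]
Multiply by $x_j-x_i$ and sum over $i$ and $j$. We have $\sum_jw_{ij}(x_j-x_i)=-(Lx)_i$ and $\sum_i(Lx)_i=0$, while
\[
\sum_{i,j}w_{ij}(x_j-x_i)\big(\Pi_j-(W\Pi)_i\big)=\ip{\Pi}{x}-\ip{W\Pi}{Wx}=\ip{\Pi}{(I+W)Lx}.
\]
Hence the drift of $n$ is $\frac\delta2F(x)+\OO(\delta^2)$, where
\[
F(x)=\Delta\alpha\ip{x}{Lx}+\ip{\Pi(x)}{(3I+2W)Lx}.
\]

For a function $f$ that vanishes at both absorbing states, let $G[f]=\E\int_0^\infty f(x(t))\,dt$, computed for the \emph{neutral} chain ($\delta=0$) started from one uniformly placed cooperator. The expected times spent in the transient states come from inverting a finite nonsingular matrix that is smooth in $\delta$, so they differ from their neutral values by $\OO(\delta)$. The expected total change of $n$ is $N\rho_C-1$. Dynkin's formula thus gives the first of the expansions
\begin{equation}\label{first}
\rho_C=\frac1N+\frac{\delta}{2N}G[F]+\OO(\delta^2),\qquad
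\rho_D=\frac1N-\frac{\delta}{2N}G[\bar F]+\OO(\delta^2),
\end{equation}
where $\bar F(x)=F(\bar x)$. The second follows in the same way by counting defectors, because the neutral chain is invariant under $x\mapsto\bar x$. It remains to prove that $G[F+\bar F]=\Lambda$ and $G[F-\bar F]=-\gamma\tau$.

\subsection*{A.2\quad The difference of the fixation probabilities}
\begin{lemma}
If $A$ is symmetric, with all diagonal entries equal to $a$ and all row sums equal to $s$, then $G[\ip{x}{ALx}]=(Na-s)/2$.
\end{lemma}

\begin{proof}
Let $h(x)=\sum_{i\neq j}(a-A_{ij})x_ix_j$. This function is affine in each $x_i$, with slope $2(an-(Ax)_i)$. In the neutral chain, coordinates change one at a time, and $x_i$ has drift $-(Lx)_i$. As $\sum_i(Lx)_i=0$, the drift of $h$ is $2\ip{x}{ALx}$. Now $h$ starts at $0$. It ends at $N(Na-s)$ with probability $1/N$, and at $0$ otherwise. Apply Dynkin's formula.
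\end{proof}

Put $u=R-P$ and $v=S-T$. Swapping both strategies in an interaction of $i$ with $j$ lowers the payoff of $i$ by $(u+v)x_i+(u-v)x_j-u$, as the four cases show. Thus
\[
\Pi(x)-\Pi(\bar x)=(u+v)x+(u-v)Wx-u\one.
\]
Since $L\bar x=-Lx$, we get $F+\bar F=\ip{x}{ALx}$ with
\[
A=2\Delta\alpha\,I+\big((u+v)I+(u-v)W\big)(3I+2W).
\]
This matrix has $a=2\Delta\alpha+3(u+v)+2(u-v)/k$ and $s=2\Delta\alpha+10u$. The lemma gives
\[
G[F+\bar F]=\frac{Na-s}{2}=\Lambda.
\]
Together with (\ref{first}), this already proves (\ref{ratio}) and Conclusion 4. The uniform placement has not been used, so they also hold when both mutants start at the same prescribed node.

\subsection*{A.3\quad The sum of the fixation probabilities}
We have $\Pi_i(x)+\Pi_i(\bar x)=S+T+\gamma\sum_jw_{ij}1_{\{x_i=x_j\}}$ and $(3I+2W)L=(I-W)+2(I-W^2)$. Therefore $F-\bar F=\gamma M$, where, averaging over the nodes (\ref{sample}),
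\[
M(x)=N\,\E\big[\psi_{ijl}+2\psi_{ijm}\big],\qquad \psi_{ijl}=1_{\{x_i=x_j\}}(x_i-x_l).
\]
For additive games the proof ends here. In general, observe that
\[
\psi_{ijl}=\operatorname{maj}(x_i,x_j,x_l)-x_l,
\]
where $\operatorname{maj}$ is the value taken by at least two of its arguments.

Fix $i,j,l$, and trace their strategies back from time $t$ through the copying events of the neutral chain. This is the usual voter model duality (Liggett \cite{L}). The three lines are independent rate-$1$ walks until two of them meet, and those two coincide from then on. The initial cooperator is placed uniformly and independently of the lines, so each line ends at it with probability $1/N$. In particular, $x_l(t)$ has mean $1/N$.

If two lines have met, the majority is the strategy of their common ancestor, which has mean $1/N$. If not, the three ancestors are distinct, at most one of them cooperates, and the majority is $0$. So at time $t$ the mean of $\psi_{ijl}$ is $-N^{-1}\mathbb{P}(\text{no meeting by time }t)$. Integration gives $G[\psi_{ijl}]=-\mu(i,j,l)/N$. Hence $G[M]=-\tau$, and the theorem is proved. \qed

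\subsection*{A.4\quad The quasi-steady state}
This subsection computes the value that the pair approximation assigns to $\tau=-G[M]$ when $k\geq3$. The theorem does not depend on it.

The approximation of \cite{OHLN,K} consists of two assumptions. First, given $p=n/N$, local averages are computed as on the tree of degree $k$, with the strategies along each path forming a stationary Markov chain of mean $p$. If $\theta$ is the correlation between neighbors, the correlation at distance $r$ is then $\theta^r$, and $\ip{x}{Lx}=Np(1-p)(1-\theta)$. Second, the number of $CC$ edges has zero neutral drift. The drift of $\ip{x}{Wx}$ is $-2\ip{x}{(W-W^2)x}$, so
\[
\theta=\frac1k+\Big(1-\frac1k\Big)\theta^2.
\]
The root $\theta=1$ would leave no $CD$ edge. Hence $\theta=1/(k-1)$.

The chain along a path can be generated by repeating the previous strategy with probability $\theta$, and otherwise drawing a fresh one of mean $p$. Take three nodes of a path, at successive distances $r$ and $r'$. With probability $(1-\theta^r)(1-\theta^{r'})$ they carry three separate draws, whose majority has mean $p+p(1-p)(2p-1)$. Otherwise two of them carry the same draw, and the majority has mean $p$.

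The triple $(i,j,l)$ has distances $(1,1)$ with probability $1-1/k$. The triple $(i,j,m)$ has distances $(1,1)$ with probability $(1-1/k)/k$, and $(1,2)$ with probability $(1-1/k)^2$. In all other cases two nodes coincide and contribute nothing. Using $(1-1/k)(1+\theta)=1$, we obtain
\[
M=Np(1-p)(2p-1)(1-\theta)^2\Big(1-\frac1k\Big)\Big(3+\frac2k\Big)=6\tau_k\,(2p-1)\ip{x}{Lx}.
\]

The integral of the right side can be computed exactly. The lemma with $A=I$ gives $G[\ip{x}{Lx}]=(N-1)/2$. In the neutral chain, $n$ jumps by $+1$ and by $-1$ at the same rate $\ip{x}{Lx}$. So $n^3$ has drift $6n\ip{x}{Lx}$, and $G[n\ip{x}{Lx}]=(N^2-1)/6$. The approximate value of $\tau$ is therefore
\[
-6\tau_k\Big(\frac{N^2-1}{3N}-\frac{N-1}{2}\Big)=\tau_k\frac{(N-1)(N-2)}{N}.
\]

\section*{Appendix B: Circular models}
\subsection*{B.1\quad The circle ($k=2$)}
Three walkers cut the circle into gaps $y_1,y_2,y_3$ with sum $N$. As in the three tower problem (Engel \cite{E}), consider the product $y_1y_2y_3$. The walker between the first two gaps changes them by $\pm(1,-1)$, and so contributes $-y_3$ to the drift of the product. The total drift is $-N$ until the first meeting, when the product vanishes. Hence $\mu=y_1y_2y_3/N$.

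The triple $(i,j,l)$ has gaps $(1,1,N-2)$ with probability $1/2$. The triple $(i,j,m)$ has gaps $(1,1,N-2)$ and $(1,2,N-3)$ with probability $1/4$ each. In all other cases two nodes coincide. Thus
\[
\tau=\frac{N-2}{2N}+2\Big(\frac{N-2}{4N}+\frac{2(N-3)}{4N}\Big)=\frac{2N-5}{N}.
\]

\subsection*{B.2\quad The doubled circle ($k=4$)}
Arrange $\nu=N/2\geq4$ columns of two nodes around a circle, and join each node to the four nodes of the two adjacent columns. We show that $\tau\leq36$.

Let $y_1,y_2,y_3\geq0$ be the gaps between the columns of the three walkers, so that their sum is $\nu$. Before the first meeting, at most one gap is zero. Put $H=(y_1+1)(y_2+1)(y_3+1)$. Define $V=H$ if all gaps are positive, $V=2H$ if one is zero, and $V=0$ once two walkers have met. A walker entering a column occupied by one other walker meets it with probability $1/2$. Therefore, after a walker jumps to an empty or singly occupied column, with no other column doubly occupied, the mean of $V$ is the new value of $H$.

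If all gaps are positive, the calculation of B.1 shows that $V$ has drift $-(\nu+3)$. Suppose instead that $y_1=0$, so that $V=2(y_2+1)(y_3+1)$. The two walkers sharing a column move the gaps to $(1,y_2-1,y_3)$ and to $(1,y_2,y_3-1)$ at rate $1$ each. They contribute $-2(y_3+1)-2(y_2+1)$ to the drift. The third walker contributes at most $-2$, since a meeting can only lower $V$. The drift is then at most $-2(\nu+3)$.

By Dynkin's formula, $\mu$ is at most the initial value of $V/(\nu+3)$. The triples $(i,j,l)$ and $(i,j,m)$ each lie within four consecutive columns. Two of their gaps thus have sum at most $3$, and initially $V\leq2\cdot6\cdot(\nu+1)$. Hence $\mu\leq12$ and $\tau\leq36$.

\section*{Appendix C: Well-mixed population}
Let $k=N-1$. Three walkers at distinct nodes have their first meeting at rate $6/k$, so $\mu=k/6$. The nodes $i,j,l$ are distinct with probability $1-1/k$. The nodes $i,j,m$ are distinct with probability $(1-1/k)^2$, because $m\neq i$ has probability $1-1/k$, and $j$ is chosen independently of $m$ given $i$. Therefore
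\[
\tau=\frac k6\Big(1-\frac1k\Big)\Big(3-\frac2k\Big)=\frac{(N-2)(3N-5)}{6(N-1)}.
\]

\end{document}
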